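# Super-memory gradient projection methods with norm convergence and sharp dimension-free fluctuation bounds for convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A super-memory gradient projection method deflects the negative gradient by a memory term whose norm is at most $\theta<1$ times that of the projected gradient. Convergence proofs treat this term as an error. We ask what it can accomplish. Let a convex $C^1$ function attain its minimum on a closed convex subset of a Hilbert space. For every $\theta\in(0,1)$ we give memory terms that make the Armijo gradient projection method, with metric projection and a feasible starting point, converge in norm. Without memory this can fail. For unconstrained problems with 1-Lipschitz gradient and a solution within distance $R$, and for $\theta\le 1/2$, $\varepsilon\le R/6$, we determine how often the iterates must move by $\varepsilon$ in the worst case over all dimensions. Up to constants depending on the Armijo parameter: (i) the optimal number for memory terms in the span of the observed gradients is $R^2/(\theta\varepsilon^2)$; (ii) a rule using one previous gradient and one previous direction gives $R^3/(\theta\varepsilon^3)$. In contrast, the coefficient intervals of Jian, Zeng and Tang cannot guarantee norm convergence for any memory length when their parameters satisfy $(1-\gamma)(2-\epsilon)<1$.

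**Keywords:** Super-memory gradient method; Gradient projection; Strong convergence; Hilbert space; Quadratic variation

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, possibly $\mathbb R^n$. We study the problem

$$
(\mathrm P)\qquad \min f(x)\quad\text{s.t. } x\in X,
$$

where $f$ is smooth and convex and $X$ is closed and convex. We write $g^k=\nabla f(x^k)$.

Super-memory gradient methods, which go back to Cragg and Levy [1], build a search direction from several earlier iterations. In the method of Jian, Zeng and Tang [2] for inequality constraints, the main part of the direction $d^k$ is $P_k(-g^k+m^k)$. Here $P_k$ is a generalized projection matrix, and

$$
m^k=\sum_{r=1}^{t_k}\big(\alpha_k^r g^{k-r}+\beta_k^r d^{k-r}\big),\qquad t_k=\min\{t,k\}. \tag{1.1}
$$

The coefficients are free within the intervals

$$
|\alpha_k^r|\le\frac{\theta_1}{t_k}\frac{\|P_kg^k\|}{\|g^{k-r}\|},\qquad
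|\beta_k^r|\le\frac{\theta_2}{t_k}\frac{\|P_kg^k\|}{\|d^{k-r}\|}, \tag{1.2}
$$

where $\theta_1=(1-\gamma)\epsilon$, $\theta_2=(1-\gamma)(1-\epsilon)$, $\gamma\in(0,1)$ and $\epsilon\in[0,1]$. By the triangle inequality they imply the cone condition

$$
\|m^k\|\le\theta\|P_kg^k\|,\qquad \theta=1-\gamma. \tag{1.3}
$$

Under its regularity and boundedness assumptions, [2] proves convergence of the whole sequence when it has an isolated accumulation point. The proof is the same for all coefficients, including zero. This suggests the following question.

*Can a memory term of arbitrarily small relative size supply a convergence property that the gradient method lacks? If so, are the intervals (1.2) wide enough?*

For convex problems in $\mathbb R^n$, the memoryless method already converges [3]. Its path length is finite under suitable smoothness and step sizes, but the general bound in [4] is $2^{O(n\log n)}$. In Hilbert space, gradient flows [5], alternating projections [6] and gradient projection [7] can fail to converge in norm.

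Norm convergence is usually restored by anchoring at the starting point [7–9] or by projecting that point onto outer approximations of the solution set [10,11]. These schemes do not impose descent along directions close to the negative gradient. The total movement needed to follow nested convex sets is studied in [12], where the bounds necessarily depend on the dimension. The effect of forgetting on convergence rates of subspace methods is studied in [13].

We measure convergence by the number of fluctuations, as in [14]. Over all finite systems of indices $i_1<l_1\le i_2<l_2\le\cdots$, put

$$
V_p=\sup\sum_r\|x^{l_r}-x^{i_r}\|^p .
$$

Let $N_\varepsilon$ be the largest number of pairs in such a system with $\|x^{l_r}-x^{i_r}\|\ge\varepsilon$ for every $r$. Then $N_\varepsilon\le V_p/\varepsilon^p$, and finiteness of $V_p$ implies norm convergence. Our results are as follows.

- For convex $C^1$ problems with a solution, and any $\theta\in(0,1)$, suitable memory terms give norm convergence of a feasible descent method. One rule bounds $V_2$, and another bounds $V_3$, independently of the dimension (Theorem 3.1). Without constraints, the second rule has the form (1.1) with $t=1$.
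- For unconstrained problems with 1-Lipschitz gradient and $\theta\le1/2$, the resulting bounds on $N_\varepsilon$ are sharp in both $\theta$ and $\varepsilon$. The first is optimal among all memory terms in the span of the observed gradients (Theorem 5.1).
- If $\theta_1+2\theta_2<1$, one smooth convex function on $\ell_2$ prevents norm convergence for every choice of coefficients in (1.2) and every choice of memory lengths (Theorem 5.2).

To our knowledge, these are the first sharp fluctuation bounds for descent methods under (1.3). The positive results use the metric projection onto $X$ and a feasible starting point. We do not claim them for the generalized projection matrix of [2]. The negative results are unconstrained, where both projections are the identity.

Section 2 states the algorithm and Section 3 proves convergence. Section 4 constructs the functions used for the lower bounds in Section 5.

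## 2. Description of algorithm

**Assumption A1.** The set $X$ is nonempty, closed and convex, and $f$ is convex and continuously Fréchet differentiable on $\mathcal H$.

**Assumption A2.** The solution set $X^*$ of (P) is nonempty.

Denote the optimal value by $f^*$ and the metric projection onto a closed convex set $Y$ by $\Pi_Y$.

**Algorithm**

*Parameters:* $\theta,\mu,\nu\in(0,1)$, $\xi\ge0$, $\gamma=1-\theta$. *Data:* $x^0\in X$.

**Step 0.** Set $k:=0$.

**Step 1.** Compute $G^k=x^k-\Pi_X(x^k-g^k)$. If $G^k=0$, then $x^k\in X^*$; stop.

**Step 2.** (Search direction) Choose $m^k$ with $\|m^k\|\le\theta\|G^k\|$ and set
$$d^k=\Pi_X(x^k-g^k+m^k)-x^k.$$

**Step 3.** (Line search) Put $\tau_k=\min\{1,(\gamma\|G^k\|^2)^\xi\}$. Let $\lambda_k$ be the first of $\tau_k,\nu\tau_k,\nu^2\tau_k,\dots$ for which
$$f(x^k+\lambda d^k)\le f(x^k)+\mu\lambda\langle g^k,d^k\rangle .$$

**Step 4.** Set $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one, and return to Step 1.

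A run that stops is continued as a constant sequence. For $X=\mathcal H$, $\xi>0$ and $\gamma\|g^k\|^2\le1$, the choice (1.1)–(1.2) gives the iteration of [2] at a feasible point with empty working set.

Write

$$
s_k=\|x^{k+1}-x^k\|,\qquad \ell_k=\sum_{j<k}s_j,\qquad D_k=f(x^k)-f(x^{k+1}),
$$

and define

$$
Y_k=\{y\in X:\langle g^j,y-x^j\rangle\le0,\ 0\le j\le k\},\qquad y^k=\Pi_{Y_k}(2x^0-x^k).
$$

We consider three rules for Step 2. A quotient with zero numerator is read as zero.

$$
\text{(A)}\ \ m^k=\theta\|G^k\|\frac{x^0-x^k}{\|x^0-x^k\|},\qquad
\text{(B)}\ \ m^k=\theta\|G^k\|\frac{y^k-x^k}{\|y^k-x^k\|},\qquad
\text{(C)}\ \ m^k=\theta\|G^k\|\frac{x^0-x^k}{\ell_k}.
$$

**Remark 1.** Let $X=\mathcal H$. All three rules give $m^k\in\operatorname{span}\{g^0,\dots,g^k\}$. Rule (B) stores every gradient and solves a quadratic program. Rule (A) has memory length one. Indeed, with $b_k=\theta\|g^k\|/\|x^0-x^k\|$, we have $m^1=-b_1\lambda_0d^0$ and

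$$
m^k=\frac{b_k}{b_{k-1}}\,g^{k-1}+\Big(\frac{b_k}{b_{k-1}}-b_k\lambda_{k-1}\Big)d^{k-1},\qquad k\ge2 .
$$

Similar identities relate Halpern's iteration to momentum [15]. Rule (A) relies on cancellation between the two terms. Rule (C) needs no cancellation: it is $\sum_{j<k}\beta_jd^j$ with $\sum_j|\beta_j|\|d^j\|=\theta\|g^k\|$ for $k\ge1$. It divides this budget in proportion to the step lengths, whereas (1.2) divides it equally.

**Lemma 2.1.** *Under Assumption A1,*

$$
\langle g^k,d^k\rangle\le-\gamma\langle g^k,G^k\rangle\le-\gamma\|G^k\|^2,\qquad \|d^k\|\le2\|G^k\|. \tag{2.1}
$$

*Hence Step 3 terminates, the iterates are feasible, and $s_k^2\le4D_k/(\mu\gamma)$. For every $y\in Y_k$,*

$$
\langle x^{k+1}-x^k,x^k-y\rangle\le\lambda_k\langle m^k,x^k-y\rangle+\frac{5D_k}{4\mu\gamma}. \tag{2.2}
$$

**Proof.** We omit the index $k$. The projection inequalities give $\langle g,G\rangle\ge\|G\|^2$ and

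$$
\langle g-m+d,\;x+d-y\rangle\le0\qquad(y\in X). \tag{2.3}
$$

Put $w=d+G$. Nonexpansiveness gives $\|w\|\le\|m\|\le\|G\|$, so $\|d\|\le2\|G\|$. Taking $y=x-G$ in (2.3), we obtain

$$
\langle g,w\rangle\le\langle m-w+G,w\rangle\le\|w\|(\|m\|+\|G\|-\|w\|)\le\|m\|\|G\|\le\theta\langle g,G\rangle .
$$

This proves (2.1). The line search now yields

$$
D\ge-\mu\lambda\langle g,d\rangle\ge\mu\gamma\lambda\|G\|^2 . \tag{2.4}
$$

Since $\lambda\le1$, the bound on $s^2$ follows. For $y\in Y_k$ we have $\langle g,x-y\rangle\ge0$, and (2.3) gives

$$
\langle d,x-y\rangle\le\langle m,x-y\rangle-\langle g,d\rangle+\langle m-d,d\rangle .
$$

The last term is at most $\|m\|^2/4\le\|G\|^2/4$. Multiply by $\lambda$ and use (2.4). $\square$

If $\nabla f$ is $L$-Lipschitz, then (2.1) and the descent lemma also give

$$
\lambda_k\ge\min\{\tau_k,\ \nu(1-\mu)\gamma/(2L)\}. \tag{2.5}
$$

## 3. Strong convergence analysis

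Throughout this section Assumptions A1 and A2 hold. We translate so that $x^0=0$. Put $x^*=\Pi_{X^*}(0)$, $R=\|x^*\|$ and

$$
\Lambda^2=2R^2+\frac{15}{\mu\gamma}\big(f(x^0)-f^*\big).
$$

By convexity and descent, the decreasing sets $Y_k$ contain $X^*$ and all $x^l$ with $l\ge k$. Define

$$
\phi(x,y)=\|x-y\|^2-2\|y\|^2=2\|x\|^2-\|x+y\|^2,\qquad \Psi_k=\max_{y\in Y_k}\phi(x^k,y).
$$

The maximum is attained at $y^k$, and the projection inequality gives

$$
\phi(x^k,y)\le\Psi_k-\|y-y^k\|^2\qquad(y\in Y_k). \tag{3.1}
$$

Put $r_k=\|y^k-x^k\|$. Following [3], we absorb errors into the decrease of $f$ and use the potential

$$
W_k=\Psi_k+2R^2+\frac{15}{\mu\gamma}\big(f(x^k)-f^*\big).
$$

Since $0\in Y_0$ and $x^*\in Y_k$, we have $W_0=\Lambda^2$ and $W_k\ge\|x^k-x^*\|^2$.

**Lemma 3.1.** *For every choice of memory terms,*

$$
W_k-W_{k+1}\ge a_k+s_k^2,\qquad a_k:=2\lambda_k\langle m^k,y^k-x^k\rangle . \tag{3.2}
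$$

*Under rules (A), (B) and (C), respectively,*

$$
a_k\ge\frac{\theta s_kr_k^2}{4\Lambda},\qquad a_k\ge\theta s_kr_k,\qquad a_k\ge\frac{\theta s_kr_k^2}{2\ell_k}. \tag{3.3}
$$

*Under each rule $W_k$ is nonincreasing, and*

$$
\|x^i-x^k\|\le2r_k+\sqrt{W_i-W_k}\qquad(i\le k). \tag{3.4}
$$

**Proof.** Let $y\in Y_{k+1}\subset Y_k$. By (3.1),

$$
\begin{aligned}
\phi(x^{k+1},y)&=\phi(x^k,y)+2\langle x^{k+1}-x^k,x^k-y\rangle+s_k^2\\
&\le\Psi_k-\|y-y^k\|^2+2s_k\|y-y^k\|+2\langle x^{k+1}-x^k,x^k-y^k\rangle+s_k^2\\
&\le\Psi_k+2\langle x^{k+1}-x^k,x^k-y^k\rangle+2s_k^2 .
\end{aligned}
$$

Maximize over $y$, apply (2.2) at $y^k$, and use $3s_k^2\le12D_k/(\mu\gamma)$. This gives (3.2).

The estimate for (B) follows from $s_k\le2\lambda_k\|G^k\|$. For the other rules, note that $x^k\in Y_k$ and $y^k=\Pi_{Y_k}(-x^k)$. Hence $\langle x^k+y^k,x^k-y^k\rangle\ge0$, and so

$$
2\langle x^k,x^k-y^k\rangle\ge r_k^2 .
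$$

This proves the estimate for (C), and gives $a_k\ge\theta s_kr_k^2/(2\|x^k\|)$ for (A). In all cases $a_k\ge0$, so $W_k$ is nonincreasing. Therefore $\|x^k\|\le R+\Lambda\le2\Lambda$, which completes (3.3).

Finally, for $i\le k$ we have $y^k\in Y_i$. Thus

$$
\|x^i-y^k\|^2\le\Psi_i+2\|y^k\|^2=\Psi_i-\Psi_k+r_k^2\le W_i-W_k+r_k^2,
$$

and (3.4) follows. $\square$

**Theorem 3.1.** *Suppose that Assumptions A1 and A2 hold. Under each of the rules (A), (B), (C), the sequence $\{x^k\}$ converges in norm to a point of $X^*$. Moreover,*

$$
V_2\le\frac{32\Lambda^2}{\theta}\quad\text{under (B)},\qquad V_3\le\frac{1024\Lambda^3}{\theta}\quad\text{under (A)}.
$$

**Proof.** Fix $i<l$ and put $b=\|x^l-x^i\|$, $w=\sqrt{W_i-W_l}$. We claim that

$$
b^2\le32w^2/\theta\quad\text{under (B)},\qquad b^3\le1024\Lambda w^2/\theta\quad\text{under (A)}. \tag{3.5}
$$

If $b\le4w$, this follows from $w\le\Lambda$. Suppose that $b>4w$. Let $j$ be the last index in $[i,l]$ with $\|x^j-x^i\|<b/2$. By (3.2) we have $s_j\le w<b/4$, so

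$$
\sum_{j<k<l}s_k\ge b-\|x^{j+1}-x^i\|\ge b/4 .
$$

For $j<k<l$, inequality (3.4) gives $r_k\ge(b/2-w)/2\ge b/8$. Summing (3.2) and (3.3) over these indices proves (3.5).

The drops of $W$ over nonoverlapping intervals sum to at most $\Lambda^2$. This gives both variation bounds, and hence norm convergence under (A) and (B).

Under (C), convergence is immediate if $\sum s_k<\infty$. Otherwise

$$
\sum_{k\ge1}\frac{s_k}{\ell_k}\ge\sum_{k\ge1}\log\frac{\ell_{k+1}}{\ell_k}=\infty,
$$

and (3.2)–(3.3) force $\liminf r_k=0$. Let $W_\infty=\lim W_k$. Apply (3.4) twice, with $k\to\infty$ along a subsequence on which $r_k\to0$. We get

$$
\|x^i-x^j\|\le\sqrt{W_i-W_\infty}+\sqrt{W_j-W_\infty},
$$

so the sequence is Cauchy.

It remains to show that the limit $\bar x$ is optimal. If it is not, then $G^k$ converges to a nonzero vector. By (2.4), $\lambda_k\to0$, while $\tau_k$ stays away from zero. The trial step $\lambda_k/\nu$ is therefore rejected for large $k$. The mean value theorem gives $v_k\to0$ with

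$$
\langle\nabla f(x^k+v_kd^k)-g^k,d^k\rangle>(1-\mu)\gamma\|G^k\|^2 .
$$

Since $\{d^k\}$ is bounded, this contradicts the continuity of $\nabla f$ at $\bar x$. $\square$

The usual rates of gradient projection are retained.

**Corollary 3.1.** *Suppose in addition that $\nabla f$ is Lipschitz and $\xi=0$. Under each rule, $f(x^k)-f^*=O(1/k)$. If $f-f^*\ge c\operatorname{dist}(\cdot,X^*)^2$ on $X$ for some $c>0$, then $f(x^k)-f^*$ decreases geometrically.*

**Proof.** For $z\in X^*$, convexity and the projection inequality give

$$
f(x^k)-f^*\le\langle g^k,G^k\rangle+\|G^k\|\,\|x^k-z\| .
$$

By (2.1), (2.4) and (2.5), there is a constant $C$ such that

$$
f(x^k)-f^*\le C\big(D_k+\sqrt{D_k}\operatorname{dist}(x^k,X^*)\big).
$$

The distance is at most $\Lambda$, so $D_k\ge c'(f(x^k)-f^*)^2$ for some $c'>0$. Under the growth condition, the same inequality gives $D_k\ge c''(f(x^k)-f^*)$ for some $c''>0$. These recurrences give the two rates. $\square$

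## 4. Convex functions with prescribed level sets

From now on $X=\mathcal H$, and $\mathbb B$ is the closed unit ball. We use the interpolation of nested convex sets due to Torralba (see [16]), followed by a Moreau envelope.

Let $Q_0\supset Q_1\supset\cdots$ be nonempty bounded closed convex sets. Let $\delta_j>0$ be nonincreasing, and let $\eta_j$ decrease strictly to zero. Assume that

$$
Q_j\subset Q_{j+1}+\delta_j\mathbb B,\qquad \eta_0\le\tfrac14,\qquad \kappa_j:=\eta_j-\eta_{j+1}\le\delta_j .
$$

For positive numbers $\Delta_j$ put

$$
K_j=Q_j+\eta_j\mathbb B,\qquad c_j=\sum_{i\ge j}\Delta_i,\qquad \sigma_j=\frac{\Delta_j}{2\delta_j},\qquad \bar\sigma_j=\frac{\Delta_j}{\kappa_j}.
$$

Choose the $\Delta_j$ successively so small that

$$
\Delta_{j+1}\le\frac{\Delta_j}{2},\qquad \Delta_j\le\frac{\kappa_j^2}{16},\qquad \bar\sigma_{j+1}\le\sigma_j,\qquad \bar\sigma_j\le\frac{\kappa_{j+1}}8 . \tag{4.1}
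$$

We may impose further upper bounds on each $\Delta_j$ in terms of its predecessors. Note that $\sqrt{2c_j}\le\kappa_j/2$, and that $\sigma_j$ and $\bar\sigma_j$ are nonincreasing.

**Lemma 4.1.** *There is a convex function $f$ with 1-Lipschitz gradient, minimum value $0$ and solution set $\bigcap_jQ_j$, such that*

$$
K_j\subset\{f\le c_j\}\subset K_j+\sqrt{2c_j}\,\mathbb B\subset Q_j+2\eta_j\mathbb B . \tag{4.2}
$$

*If $c_{j+1}<f(x)\le c_j$, then:*

*(i) $\sigma_{j+1}\le\|\nabla f(x)\|\le\bar\sigma_j$ and $\|\nabla f(x)\|\ge\min\{\sigma_j,\sqrt{2(f(x)-c_{j+1})}\}$;*

*(ii) $\nabla f(x)$ is a positive multiple of $x-\Pi_Qx$, where $Q$ is a Minkowski convex combination of $Q_j,Q_{j+1},Q_{j+2}$ and $\eta_{j+2}\le\operatorname{dist}(x,Q)\le2\eta_j$.*

**Proof.** For $c=(1-v)c_j+vc_{j+1}$ with $v\in[0,1]$, put

$$
Q(c)=(1-v)Q_j+vQ_{j+1},\qquad \eta(c)=(1-v)\eta_j+v\eta_{j+1}.
$$

Also put $Q(0)=\bigcap Q_j$, $\eta(0)=0$, and $K(c)=Q(c)+\eta(c)\mathbb B$. These sets are nonempty, convex and weakly compact.

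At a fixed unit vector, the support function of $K(c)$ is affine on $[c_{j+1},c_j]$, with slope between $1/\bar\sigma_j$ and $1/\sigma_j$. By (4.1) it is concave in $c>0$. Since $K(0)=\bigcap_{c>0}K(c)$, the set $\{(z,c):0\le c\le c_0,\ z\in K(c)\}$ is bounded, closed and convex. Consequently

$$
f(x)=\min_{0\le c\le c_0}\Big\{c+\tfrac12\operatorname{dist}(x,K(c))^2\Big\}
$$

is the Moreau envelope of a proper closed convex function. It is convex with 1-Lipschitz gradient. For a minimizing $c$,

$$
u:=\nabla f(x)=x-\Pi_{K(c)}x,\qquad f(x)=c+\tfrac12\|u\|^2 .
$$

This gives (4.2) and the solution set.

Suppose that $u\ne0$. If $c<c_i$, raising $c$ by a small $v$ decreases the distance by at least $v/\bar\sigma_i$. If $c>c_{i+1}$, lowering $c$ by a small $v$ increases the distance by at most $v/\sigma_i$. Minimality of $c$ therefore gives

$$
c<c_i\ \Rightarrow\ \|u\|\le\bar\sigma_i,\qquad\qquad c>c_{i+1}\ \Rightarrow\ \|u\|\ge\sigma_i .
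$$

Now let $c_{j+1}<f(x)\le c_j$. Then $u\neq0$ and $c<c_j$. If $c\le c_{j+2}$, we would have $f(x)\le c_{j+2}+\bar\sigma_{j+1}^2/2\le c_{j+1}$. Hence $c_{j+2}<c<c_j$, which proves the first part of (i). For the second part, distinguish $c>c_{j+1}$ from $c\le c_{j+1}$. Statement (ii) holds with $Q=Q(c)$, because $\operatorname{dist}(x,Q)=\eta(c)+\|u\|$. $\square$

Call a sequence *admissible* for this function if $x^0\in Q_0$, $f(x^k)\to0$, and

$$
x^{k+1}=x^k+\lambda_kd^k,\qquad d^k=-g^k+m^k,\qquad 0<\lambda_k\le1,\qquad\|m^k\|\le\theta\|g^k\| .
$$

For every such step the descent lemma gives

$$
D_k\ge\tfrac12\lambda_k\big(\|g^k\|^2-\|m^k\|^2\big)\ge\tfrac12\gamma\lambda_k\|g^k\|^2. \tag{4.3}
$$

Put $k_j=\min\{k:f(x^k)\le c_j\}$. *Phase $j$* consists of the indices $k_j\le k<k_{j+1}$, and may be empty.

Every run of the Algorithm from $Q_0$ is admissible. Indeed, $\|g^k\|\ge\sigma_j$ while $f(x^k)>c_j$. Since $f(x^0)<1$, inequalities (2.5) and (4.3) give

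$$
k_j\le\bar k_j, \tag{4.4}
$$

where $\bar k_j$ depends only on $\sigma_j$ and the parameters of the Algorithm.

**Lemma 4.2.** *For an admissible sequence,*

$$
\sum_{k_j\le k<k_{j+1}}\lambda_k\|g^k\|\le7\delta_j/\gamma . \tag{4.5}
$$

*If phase $j-1$ is nonempty, then phase $j$ contains at least $\kappa_j/(8\bar\sigma_j)$ indices.*

**Proof.** The last step of phase $j$ contributes at most $\bar\sigma_j\le\delta_j$ to (4.5). By (4.3) and Lemma 4.1(i), the other steps contribute at most

$$
\frac2\gamma\int_0^{\Delta_j}\Big(\frac1{\sigma_j}+\frac1{\sqrt{2v}}\Big)dv=\frac2\gamma\big(2\delta_j+\sqrt{2\Delta_j}\big)\le\frac{6\delta_j}\gamma .
$$

For the second claim, note that $K_{j+1}+\kappa_j\mathbb B\subset K_j$. By (4.2), a point with $f>c_j$ and a point with $f\le c_{j+1}$ are at least $\kappa_j/2$ apart. The step leaving phase $j-1$ has length at most $2\bar\sigma_{j-1}\le\kappa_j/4$. Each step of phase $j$ has length at most $2\bar\sigma_j$. The claim follows. $\square$

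Let $e_0,e_1,\dots$ be orthonormal. As in Hundal [6], we use the curve

$$
\Gamma(q\pi/2+v)=\cos v\;e_q+\sin v\;e_{q+1},\qquad q=0,1,\dots,\quad 0\le v\le\pi/2 .
$$

Direct computation shows that $\langle\Gamma(v),\Gamma(v')\rangle$ is nondecreasing in $v\in[0,v']$. Let $z_j=\Gamma(v_j)$ with $0\le v_{j+1}-v_j\le\delta_j$, and put $Z_j=\overline{\operatorname{conv}}\{z_l:l\ge j\}$. For $l>j$ we have $\langle z_l,z_{j+1}-z_j\rangle\ge0\ge\langle z_j,z_{j+1}-z_j\rangle$. Hence

$$
\langle z-z_j,\;z_j-z_{j+1}\rangle\le0\qquad(z\in Z_j). \tag{4.6}
$$

The next lemma bounds how far a deflected sequence can depart from this curve.

**Lemma 4.3.** *Suppose that $\mathcal H=\mathcal H'\oplus\mathcal H''$ and $Q_j=Z_j\times Q_j''$. Let a prime denote the component in $\mathcal H'$. Suppose that an admissible sequence satisfies, throughout phase $j$,*

$$
(d^k)'=-A_k(g^k)'+w^k,\qquad A_k\ge0,\qquad\|w^k\|\le\omega_j\|g^k\| .
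$$

*Then the quantities $E_j=\|(x^{k_j})'-z_{j+1}\|^2$ satisfy*

$$
E_{j+1}\le E_j+200\gamma^{-2}\delta_j(\omega_j+\eta_j+\delta_j). \tag{4.7}
$$

**Proof.** By (4.2), the point $(x^{k_j})'$ is within $2\eta_j+\delta_j$ of $Z_{j+1}$. Inequality (4.6), with index $j+1$, gives

$$
\|(x^{k_j})'-z_{j+2}\|^2\le E_j+2(2\eta_j+\delta_j)\delta_j+\delta_j^2 .
$$

During phase $j$, the set $Q$ in Lemma 4.1(ii) is a product whose first factor contains $z_{j+2}$. Hence $\langle(g^k)',(x^k)'-z_{j+2}\rangle\ge0$. Also $\|(x^k)'-z_{j+2}\|\le3$ by (4.2). Each step therefore increases $\|(x^k)'-z_{j+2}\|^2$ by at most

$$
6\omega_j\lambda_k\|g^k\|+4\lambda_k^2\|g^k\|^2 .
$$

By (4.5), these increases sum to at most $42\omega_j\delta_j/\gamma+196\delta_j^2/\gamma^2$. $\square$

## 5. Lower bounds

We first show that the bounds of Theorem 3.1 have the right order. The construction reveals orthogonal blocks one at a time, as in the lower bounds of Nemirovski and Yudin [17].

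**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\theta\le1/2$ and $0<\varepsilon\le R/6$. For each of (a) and (b), there are a convex function $f$ on some $\mathbb R^n$ with 1-Lipschitz gradient, and a point $x^0$ within distance $R$ of its minimizer, such that:*

*(a) every run of the Algorithm with $m^k\in\operatorname{span}\{g^0,\dots,g^k\}$ for all $k$ has $N_\varepsilon\ge cR^2/(\theta\varepsilon^2)$;*

*(b) the run with rule (A) has $N_\varepsilon\ge cR^3/(\theta\varepsilon^3)$.*

**Proof.** Put $M=\lfloor R^2/(8\varepsilon^2)\rfloor\ge4$. We construct a function with initial distance $\sqrt{2M}$ and count jumps of size $1/2$ for all admissible sequences using the stated memory terms.

The theorem then follows by passing to $4\varepsilon^2f(x/(2\varepsilon))$. Runs for the rescaled function also converge in value, by the argument for (4.4), so they correspond to admissible sequences.

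Let $\omega=\theta$ in case (a), and $\omega=6\theta/\sqrt M$ in case (b). Put $N=\max\{1,\lfloor10^{-5}/\omega\rfloor\}$. Choose an integer $p$ with $\delta:=\pi/(2p)\le\min\{\omega,1/8\}$, and put $T=Np$.

In the space $(\mathbb R^{N+1})^M$, number the blocks $i=0,\dots,M-1$ and define

$$
z_j^{(i)}=\Gamma\big(\delta\min\{T,(j-iT-1)_+\}\big),\qquad Q_j=\prod_i\operatorname{conv}\{z_l^{(i)}:l\ge j\}.
$$

At most one factor changes at each index, so Section 4 applies with $\delta_j=\delta$ and $\eta_j=2^{-j}\delta$. Take $x^0=(e_0,\dots,e_0)$. The minimizer is $(e_N,\dots,e_N)$, at distance $\sqrt{2M}$.

For $k<k_{iT}$, the set $Q$ in Lemma 4.1(ii) is a product containing $Q_{iT+1}$. Its $i$th factor contains $e_0$. Thus, if block $i$ of $x^k$ equals $e_0$, block $i$ of $g^k$ vanishes. The span condition and induction show that

$$
\text{block } i \text{ of } x^{k_{iT}} \text{ equals } e_0=z^{(i)}_{iT+1}. \tag{5.1}
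$$

Suppose first that $\omega\le10^{-5}$. Consider a block $i\ge M/2$ and an index $k\ge k_{iT}$. We claim that block $i$ of $m^k$ has norm at most $\omega\|g^k\|$.

In case (a) this is immediate. In case (b), the first $i-1$ factors of $Q_{iT}$ equal $\{e_N\}$. By (4.2),

$$
\|x^k-x^0\|\ge\sqrt{M-2}-\tfrac14\ge\tfrac12\sqrt M .
$$

Block $i$ of $x^0-x^k$ has norm at most $3$, so the claim follows from rule (A).

Apply Lemma 4.3 to block $i$, with $A_k=1$. By (5.1), $E_{iT}=0$. For $iT\le j\le(i+1)T$ we obtain

$$
E_j\le800\cdot T\delta\cdot3\omega=1200\pi N\omega<\tfrac1{16}.
$$

Hence, at time $k_{iT+qp}$, block $i$ is within $1/4$ of $e_q$, for $q=0,\dots,N$. This gives $N$ consecutive jumps larger than $1/2$. The time intervals for different blocks do not overlap, so

$$
N_{1/2}\ge NM/4\ge10^{-5}M/(8\omega). \tag{5.2}
$$

If $\omega>10^{-5}$, then $N=1$. Block $i$ equals $e_0$ at time $k_{iT}$. By (4.2), it is within $1/4$ of $e_1$ at time $k_{(i+2)T}$. The even blocks give at least $M/2$ nonoverlapping jumps, so the final bound in (5.2) still holds.

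Since $M\ge R^2/(16\varepsilon^2)$, both assertions follow. $\square$

**Remark 2.** For unconstrained problems with 1-Lipschitz gradient and a solution within distance $R$, we have $f(x^0)-f^*\le R^2/2$. For $\theta\le1/2$ this gives $\Lambda^2\le(2+15/\mu)R^2$. Theorems 3.1 and 5.1 therefore match up to constants depending only on $\mu$.

We now turn to the intervals (1.2), with $P_k=I$. The memory lengths may be arbitrary integers $t_k\in\{1,\dots,k\}$, and may be chosen adaptively. We set $m^0=0$.

**Theorem 5.2.** *Fix the parameters of the Algorithm. Let $\theta_1,\theta_2\ge0$ satisfy $\theta_1+\theta_2\le\theta$ and*

$$
\theta_1+2\theta_2<1 .
$$

*There are a convex function $f$ on $\ell_2$ with 1-Lipschitz gradient and unique minimizer $0$, and a unit vector $x^0$, with the following property. For every choice of the lengths $t_k$ in (1.1) and of the coefficients in (1.2),*

$$
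f(x^k)\to\min f,\qquad\text{but}\qquad\|x^k\|\ge\tfrac12\quad\text{for all }k .
$$

**Proof.** For a large integer $j_0$, put

$$
\delta_j=(j+j_0)^{-1},\qquad\eta_j=\delta_j^{1/2},\qquad\zeta_j=\delta_j^{1/4},\qquad z_j=\Gamma(\delta_0+\dots+\delta_{j-1}).
$$

Take $Q_j=Z_j$ and $x^0=z_0$. Since $\sum\delta_j=\infty$, the points $z_j$ tend weakly to zero and $\bigcap Q_j=\{0\}$. In addition to (4.1), require

$$
\frac{\kappa_{j-1}}{8\bar\sigma_{j-1}}\ge\frac{\bar k_{j-2}}{\zeta_j}\qquad(j\ge2). \tag{5.3}
$$

This is an upper bound on $\Delta_{j-1}$ in terms of $\Delta_{j-2}$. Let $f$ be given by Lemma 4.1.

Consider any run. It is admissible, and $\|g^k\|\le\bar\sigma_0<1$. By Lemma 4.2, every phase after the one containing $x^0$ is nonempty. In particular, the run is infinite.

Below, $C$ denotes constants that depend only on $\theta,\theta_1,\theta_2$. A hat denotes normalization to unit length.

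*Step 1: old indices carry little weight.* We have

$$
k_{j-2}\le\zeta_jk_j\qquad(j\ge2).
$$

This is trivial if $k_{j-2}=0$. Otherwise it follows from Lemma 4.2, (4.4) and (5.3).

Let $k\ge1$ belong to phase $j$. Among the indices $k-t_k,\dots,k-1$, the fraction below $k_{j-2}$ is at most $k_{j-2}/k\le\zeta_j$. This holds for every $t_k\le k$.

*Step 2: recent gradients are nearly parallel.* Let $k_{j-2}\le i\le k<k_{j+1}$. By (4.5), $\|x^i-x^k\|\le C\delta_j$. Let $Q$ and $\tilde Q$ be the sets supplied by Lemma 4.1(ii) for $x^k$ and $x^i$. Both lie between $Q_{j+2}$ and $Q_{j-2}$, so their Hausdorff distance $h$ is at most $C\delta_j$. Adding the two projection inequalities gives

$$
\|\Pi_Qx^k-\Pi_{\tilde Q}x^k\|^2\le h\big(\operatorname{dist}(x^k,Q)+\operatorname{dist}(x^k,\tilde Q)\big)\le C\delta_j\eta_j .
$$

The map $I-\Pi_{\tilde Q}$ is nonexpansive, and $\operatorname{dist}(x^k,Q)\ge\eta_{j+2}$. Therefore

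$$
\|\hat g^i-\hat g^k\|\le C\,\frac{\sqrt{\delta_j\eta_j}+\delta_j}{\eta_j}\le C\zeta_j .
$$

*Step 3: the directions align with the gradients.* Put

$$
\chi_k=\operatorname{dist}(\hat d^k,\mathbb Rg^k),\qquad\Omega_j=\sup_{k\ge k_j}\chi_k\le1 .
$$

By (1.1)–(1.2),

$$
\frac{d^k}{\|g^k\|}=-\hat g^k+\sum_{i=k-t_k}^{k-1}\big(a_i\hat g^i+b_i\hat d^i\big),\qquad|a_i|\le\frac{\theta_1}{t_k},\quad|b_i|\le\frac{\theta_2}{t_k}.
$$

The left side has norm at least $1-\theta_1-\theta_2$. Take distances to the line $\mathbb Rg^k$. For $k$ in phase $j\ge2$, Steps 1 and 2 give

$$
(1-\theta_1-\theta_2)\chi_k\le\theta_2\Omega_{j-2}+C\zeta_j .
$$

Both $\Omega_j$ and $\zeta_j$ are nonincreasing, so

$$
\Omega_j\le q\,\Omega_{j-2}+C\zeta_j,\qquad q=\frac{\theta_2}{1-\theta_1-\theta_2}<1 .
$$

Multiply by $\delta_j\le\delta_{j-2}$ and sum over a finite range of $j$. Absorbing the term containing $q$ and passing to the limit, we obtain

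$$
\sum_j\delta_j\Omega_j\le C\Big(\delta_0+\sum_j\delta_j\zeta_j\Big)\le Cj_0^{-1/4}.
$$

*Step 4: the iterates follow the curve.* In phase $j$, the orthogonal decomposition of $d^k$ is $d^k=-A_kg^k+w^k$, with $A_k>0$ and $\|w^k\|\le2\Omega_j\|g^k\|$. Apply Lemma 4.3 with $\mathcal H'=\mathcal H$. Since $E_0\le\delta_0^2$, summing (4.7) gives

$$
E_j\le Cj_0^{-1/4}\qquad\text{for all }j .
$$

Choose $j_0$ so large that this is at most $1/16$ and $14\delta_0/\gamma\le1/4$. By (4.5), every iterate of phase $j$ is then within $1/2$ of the unit vector $z_{j+1}$. $\square$

**Remark 3.** In the notation of [2], the hypothesis of Theorem 5.2 is $(1-\gamma)(2-\epsilon)<1$, which holds whenever $\gamma>1/2$. The theorem also covers the coefficients used in the experiments of [2], for which $\theta_1=\epsilon/4$ and $\theta_2=(1-\epsilon)/4$. Taking all coefficients zero covers the memoryless method.

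The failure has a finite-dimensional consequence. Every initial segment of a run above is a run for the restriction of $f$ to the span of $x^0$ and finitely many gradients. Hence $N_{1/2}$ has no bound independent of $n$ for these methods.

**Remark 4.** Two questions remain open. We do not know whether Theorem 5.2 holds when $\theta_1+2\theta_2\ge1$; the recursion in Step 3 then ceases to be a contraction. We also do not know whether the optimal exponent $2$ can be attained while storing only a bounded number of vectors.
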